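# A Counting Proof of the On-Line Sampling Bounds for Association Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random sampling is a standard way of finding the frequent itemsets of a large database. Domingo, Gavaldà and Watanabe gave an on-line algorithm that classifies each itemset after a number of transactions governed by its unknown distance to the support threshold. The usual analyses of such algorithms rest on a tail inequality or on a martingale inequality. In this paper we prove their theorem with neither. Since the number of occurrences of an itemset never decreases, its value at the first failure determines when that failure happens. Hence it is enough to bound one binomial term for each value of the count, and one derivative does this. The proof is self-contained, keeps all the constants, and does not round up the sample size. The same argument covers their variance based algorithm.

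## 1 Introduction

The expensive part of mining association rules [1] is to decide which itemsets occur in at least a fraction $\sigma$ of the transactions. One can decide this from a random sample if errors are tolerated between $\sigma$ and a lowered threshold $\sigma'$ [14]. A sample whose size is fixed in advance, however, must be large enough for the hardest itemset.

Domingo, Gavaldà and Watanabe [4] avoided this cost by drawing transactions one at a time. Their main result, Theorems 4.1 and 4.2 of [4], concerns an algorithm called ASAR. Ignoring the confidence and the number of itemsets, it says that an itemset at distance $\gamma_0\ge\gamma=\sigma-\sigma'$ from $\sigma'$ is correctly classified after $\mathcal O(\ln(1/\gamma)/\gamma_0^2)$ transactions. Their proof applies the Hoeffding bound [8] separately to three kinds of failure. The method was generalized in [5], and Gavaldà and Watanabe [6] gave a simpler, unified analysis of a generic sequential sampler.

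The simplest analysis that we know for algorithms of this kind is the *good event* argument, used for racing and stopping rules [10, 11]. One first establishes the Hoeffding bound. One then adds it over all the steps, to show that the estimate is probably accurate at every step, and checks that accurate estimates force a correct and early answer. The sum over the steps can be avoided with martingales [9, 13], at the price of more machinery.

In this paper we show that the tail bound is not needed. Describe a run by the pairs $(t,k)$, where $k$ is the number of occurrences of the itemset among the first $t$ transactions. For a frequent itemset the idea is the following.

> *For each count $k$, there is at most one step $t$ at which the run can first go wrong with that count.*

The failure probability is therefore at most a sum of single binomial terms, one for each $k$. For example, take $\sigma=2\%$, $\sigma'=1.5\%$, confidence $99\%$, and one itemset of frequency $4\%$. The theorem promises an answer within about 60000 steps. The good event argument bounds about 60000 binomial tails, whereas we bound fewer than 1700 individual terms.

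Both of our ingredients have classical sources. Describing a sequential test by the lattice points where it stops goes back to Girshick, Mosteller and Savage [7], and DeGroot [3] studied plans of size $n$ with $n+1$ such points. The estimate for one binomial term is the method of types combined with Pinsker's inequality [2, Chapter 11]. Our contribution is the observation that a count of this kind makes that estimate sufficient for the theorems of [4], with their exact constants. We prove everything that we use.

Section 2 fixes the notation and proves two short lemmas. Section 3 proves the main theorem, and Section 4 treats the variance based algorithm. We compare the proofs in Section 5 and conclude in Section 6.

## 2 Preliminaries

Let $\mathcal T$ be a database and $C$ a nonempty collection of itemsets. Throughout, $|C|$ is the size of the input collection. We write $\mathrm{fr}(X,S)$ for the fraction of transactions of $S$ that contain $X$. Transactions are drawn from $\mathcal T$ uniformly and independently, and $S_t$ consists of the first $t$ of them, with repetitions. For the analysis, we imagine that the drawing continues after the algorithm stops.

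Fix $0\le\sigma'<\sigma\le1$ and $0<\delta<1$, and put $\gamma=\sigma-\sigma'$. As in [4], let $\tau$ be the least positive integer such that

$$\tau\gamma^2\ge 2L,\qquad\text{where } L=\ln\frac{|C|(\tau+1)}{\delta},$$

and let $\epsilon_t=\sqrt{L/(2t)}$. Note that $(\tau+1)e^{-L}=\delta/|C|$.

For a fixed itemset $X$, put

$$p=\mathrm{fr}(X,\mathcal T),\qquad \gamma_0=|p-\sigma'|,\qquad K_t=t\cdot\mathrm{fr}(X,S_t).$$

A *pair* is $(t,k)$ with integers $1\le t\le\tau$ and $0\le k\le t$. The run *visits* it if $K_t=k$. We first bound the probability of visiting one pair.

**Lemma 2.1.** For every pair, $\Pr\{K_t=k\}\le\exp(-2t(p-k/t)^2)$.

**Proof.** Let $q=k/t$ and $g(x)=\binom tk x^k(1-x)^{t-k}e^{2t(x-q)^2}$, a continuous function on $[0,1]$. For $0<x<1$,

$$(\ln g)'(x)=t(q-x)\left(\frac1{x(1-x)}-4\right).$$

The last factor is nonnegative, so $g(p)\le g(q)$. Finally $g(q)\le1$, since $g(q)$ is a binomial probability. $\square$

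Call a pair *far* if $p-k/t\ge\epsilon_t$. By Lemma 2.1, a far pair is visited with probability at most $e^{-L}$.

A set $B$ of pairs is *downward closed* if $(t,k)\in B$ implies $(t,j)\in B$ for $0\le j\le k$. A pair $(t,k)\in B$ is an *entry point* if $B$ contains no $(u,k)$ with $u<t$. Thus there is at most one entry point for each $k$.

**Lemma 2.2.** A run that visits a downward closed set $B$ visits one of its entry points. In particular, if all the pairs of $B$ are far, then $B$ is visited with probability at most $\delta/|C|$.

**Proof.** Let $(t,k)$ be the first pair of $B$ that is visited. If $(u,k)\in B$ with $u<t$, then $K_u\le K_t=k$ gives $(u,K_u)\in B$, a contradiction. So $(t,k)$ is an entry point. For the second claim, there are at most $\tau+1$ entry points, each visited with probability at most $e^{-L}$. $\square$

## 3 The Adaptive Sampling Algorithm

Figure 1 shows what algorithm ASAR does with each $X\in C$. All the itemsets share the same sample. (The pseudo-code printed in [4] would allow a step $\tau+1$. We stop at $\tau$, as the text and the theorems of [4] do.)

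> **for** $t=1,\dots,\tau$ **do**
>
> &emsp;**if** $\mathrm{fr}(X,S_t)>\sigma'+\epsilon_t$ **then** declare $X$ frequent and stop;
>
> &emsp;**if** $\mathrm{fr}(X,S_t)<\sigma'-\epsilon_t$ **then** declare $X$ non-frequent and stop;
>
> **end**
>
> declare $X$ non-frequent;

Figure 1: Algorithm ASAR on one itemset.

Let $\tau_0=\tau(\gamma/\gamma_0)^2$, with $\tau_0=\infty$ if $\gamma_0=0$. We begin with the frequent itemsets.

**Theorem 3.1.** Let $X\in C$ have frequency $p\ge\sigma$. With probability at least $1-\delta/|C|$, ASAR declares $X$ frequent after at most $\tau_0$ transactions.

**Proof.** Let $n=\lfloor\tau_0\rfloor$. Since $\gamma\le\gamma_0\le1$ and $\tau_0\gamma_0^2\ge2L>1$, we have $1\le n\le\tau$ and

$$2\epsilon_n\le\gamma_0\sqrt{\tau_0/n}.\tag{1}$$

Consider the downward closed set

$$B=\{(t,k): t<n,\ k/t<\sigma'-\epsilon_t\}\ \cup\ \{(n,k): k/n\le\sigma'+\epsilon_n\}.$$

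A run that avoids $B$ does not declare $X$ non-frequent before step $n$, and declares it frequent at step $n$ at the latest. The pairs of $B$ with $t<n$ are far because $p\ge\sigma'$. Those with $t=n$ satisfy

$$p-k/n\ge\gamma_0-\epsilon_n.\tag{2}$$

If $\tau_0$ is an integer, they are far too by (1), and Lemma 2.2 finishes the proof.

Otherwise $n\le\tau-1$, and we check that the rounding affects only one pair. By (1),

$$2\epsilon_n-\gamma_0<\gamma_0/(2n).$$

So the right side of (2) is positive and exceeds $\epsilon_n-1/n$. Hence every $(n,k)\in B$ is far, except possibly the one with the largest $k$. By Lemma 2.1, that pair is visited with probability at most $e^{1-L}<3e^{-L}$, because

$$2n(\gamma_0-\epsilon_n)^2=L-2n\gamma_0(2\epsilon_n-\gamma_0)>L-1.$$

All the pairs of $B$ have $k<tp\le n$, so there are at most $n$ entry points. By Lemma 2.2, $B$ is visited with probability at most $(n-1+3)e^{-L}\le(\tau+1)e^{-L}=\delta/|C|$. $\square$

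For the non-frequent itemsets we count absences instead of occurrences.

**Theorem 3.2.** Let $X\in C$ have frequency $p\le\sigma'$. With probability at least $1-\delta/|C|$, ASAR declares $X$ non-frequent after at most $\min\{\tau,\tau_0\}$ transactions.

**Proof.** Replace $K_t$, $p$ and $\sigma'$ by $t-K_t$, $1-p$ and $1-\sigma'$, keeping $\gamma$, $\tau$ and $\epsilon_t$. The new count is again binomial and nondecreasing, the two tests of Figure 1 are exchanged, and now $p=\sigma'+\gamma_0$. If $\gamma_0\ge\gamma$, the proof of Theorem 3.1 applies unchanged, since it never uses the last line of Figure 1.

If $\gamma_0<\gamma$, the bound to be proved is $\tau$, which always holds. In the new notation, a wrong answer requires a visit to $\{(t,k):k/t<\sigma'-\epsilon_t\}$. This set is downward closed and all its pairs are far, so Lemma 2.2 applies. $\square$

Adding the failure probabilities over $C$ gives the main theorem, which contains Theorems 4.1 and 4.2 of [4].

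**Theorem 3.3.** With probability at least $1-\delta$, ASAR correctly classifies every $X\in C$ with $p\ge\sigma$ or $p\le\sigma'$, each after at most $\min\{\tau,\tau(\gamma/\gamma_0)^2\}$ transactions.

Notice that a single $\delta$ covers reliability and efficiency together, for both kinds of itemsets.

## 4 A Second Application: the Variance Based Algorithm

Algorithm VSAR is obtained from Figure 1 by using the margin $w_t=\gamma\tau/(2t)$ in both tests in place of $\epsilon_t$. The next theorem contains Theorems 3.1 and 3.2 of [4]. Only the arithmetic of the rounding is new.

**Theorem 4.1.** With probability at least $1-\delta$, VSAR correctly classifies every $X\in C$ with $p\ge\sigma$ or $p\le\sigma'$, each after at most $\min\{\tau,\tau_1\}$ transactions, where $\tau_1=\tau\gamma/\gamma_0$.

**Proof.** For $t\le\tau$ we have $w_t^2\ge L\tau/(2t^2)\ge\epsilon_t^2$. Suppose first that $p\ge\sigma$, so that $1<\tau_0\le\tau_1\le\tau$. Define $B$ as in Theorem 3.1, with margins $w_t$ and $n=\lfloor\tau_1\rfloor$. Again a run that avoids $B$ succeeds, and the pairs of $B$ with $t<n$ are far. For $(n,k)\in B$,

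$$np-k\ge\gamma_0(n-\tau_1/2)>0.\tag{3}$$

Such a pair is far whenever $np-k\ge nw_n=\gamma_0\tau_1/2$. If $\tau_1$ is an integer, this always holds and Lemma 2.2 applies.

Otherwise $\tau_1=n+\phi$ with $0<\phi<1$ and $n\le\tau-1$. A pair $(n,k)\in B$ is still far if $k$ is not the largest, since then (3) gains $1\ge\gamma_0\phi$. It is also far if $k=0$, since $np\ge n\gamma_0\ge\gamma_0\tau_1/2$. This leaves at most one pair, which has $0<k<n$. By (3), its exponent in Lemma 2.1 satisfies

$$\frac{2(np-k)^2}{n}\ge\frac{\gamma_0^2(n-\phi)^2}{2n}\ge\frac{\gamma_0^2(\tau_1-3\phi)}2>L-\frac32.$$

For this pair, the proof of Lemma 2.1 also gives a factor $g(q)\le1/2$. Indeed, in the binomial distribution with parameters $n$ and $q=k/n$, the terms at $k-1$ and $k+1$ are $\frac{n-k}{n-k+1}$ and $\frac k{k+1}$ times the term at $k$, and both ratios are at least $1/2$. So the pair is visited with probability at most $\frac12e^{3/2-L}<3e^{-L}$. As before there are at most $n$ entry points, and the failure probability is at most $(n+2)e^{-L}\le\delta/|C|$.

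The case $p\le\sigma'$ follows by the exchange in Theorem 3.2, using $w_t\ge\epsilon_t$ when $\gamma_0<\gamma$. Adding over $C$ completes the proof. $\square$

## 5 Comparison of the Proofs

Table 1 lists what each analysis needs for a frequent itemset.

| Analysis | Probabilistic tool | What is bounded |
|---|---|---|
| Original [4] | Hoeffding bound | three failure events, one of them by a tail per step |
| Good event, as in [10, 11] | Hoeffding bound or a similar tail bound | one tail per step |
| Confidence sequences [9, 13] | mixture martingale and maximal inequality | one boundary crossing |
| This paper | binomial formula | one term per count |

Table 1: Ingredients of the analyses.

If the Hoeffding bound is taken for granted, the good event argument is about as long as our Section 3. It also needs a rounding step to reach $\tau_0$ rather than $\lceil\tau_0\rceil$. The saving lies in not having to establish that bound.

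The standard proofs of the Hoeffding bound with the constant needed here have two parts. The first controls a whole tail, for instance by exponential moments, Markov's inequality and the optimization of a parameter, or by a monotone likelihood ratio; see the survey [12]. The second is a calculus estimate that produces the quadratic exponent. Lemma 2.1 is that second part alone. The first part and the sum over the steps are together replaced by Lemma 2.2, which uses only that $K_t$ never decreases.

Counting also gives a little more. In Theorem 3.1 every pair of $B$ has $k<p\tau_0$, so the same proof bounds the failure probability by $(p\tau_0+3)e^{-L}$. Charging $e^{-L}$ to each step gives about $\tau_0e^{-L}$, which is much larger at the small frequencies typical of basket data.

## 6 Conclusions

We have proved the reliability and efficiency theorems of [4] for ASAR and VSAR, with their original constants, from one derivative and the monotonicity of a counter. Lemma 2.2 assumes nothing about the shape of the stopping boundary, so it may also be useful for margins that depend on the observed frequency. A natural candidate is the variant ImpASAR, which is described in [4] without a formal theorem and which we have not analyzed.

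## References

[1] R. Agrawal, T. Imielinski, and A. Swami. Mining association rules between sets of items in large databases. In *Proc. ACM SIGMOD*, pages 207–216, 1993.

[2] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

[3] M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 30:80–101, 1959.

[4] C. Domingo, R. Gavaldà, and O. Watanabe. On-line sampling methods for discovering association rules. Report C-126, Dept. of Mathematical and Computing Sciences, Tokyo Institute of Technology. Version of December 4, 1998.

[5] C. Domingo, R. Gavaldà, and O. Watanabe. Adaptive sampling methods for scaling up knowledge discovery algorithms. *Data Mining and Knowledge Discovery*, 6(2):131–152, 2002.

[6] R. Gavaldà and O. Watanabe. Sequential sampling algorithms: unified analysis and lower bounds. In *Stochastic Algorithms: Foundations and Applications (SAGA)*, Springer, 2001.

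[7] M. A. Girshick, F. Mosteller, and L. J. Savage. Unbiased estimates for certain binomial sampling problems with applications. *Annals of Mathematical Statistics*, 17:13–23, 1946.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49(2):1055–1080, 2021.

[10] O. Maron and A. W. Moore. Hoeffding races: accelerating model selection search for classification and function approximation. In *Proc. NIPS*, pages 59–66, 1993.

[11] V. Mnih, C. Szepesvári, and J.-Y. Audibert. Empirical Bernstein stopping. In *Proc. ICML*, pages 672–679, 2008.

[12] W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

[13] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41:1397–1409, 1970.

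[14] H. Toivonen. Sampling large databases for association rules. In *Proc. VLDB*, pages 134–145, 1996.
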